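# Low Permutation-rank Matrices: The Computational Cost of Finding the Orderings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of fitting the permutation-rank model of Shah, Balakrishnan and Wainwright. In this model, a noisily observed $n\times n$ matrix is a sum of a few components, each monotone under its own unknown row and column orderings. The minimax error is about $1/n$. Singular value thresholding attains error $n^{-1/2}$ in polynomial time, but returns neither components nor orderings. We determine the price of returning them. First, we give an estimator that fits the model in time $T$ with error $(\log T)^{-1+o(1)}$, for $T$ ranging from polynomial to exponential. Second, we prove under the randomized exponential time hypothesis that this trade-off is optimal at every fixed rank of at least two, both for fitting the model and for selecting its rank. The optimal polynomial-time rate is therefore $(\log n)^{-1+o(1)}$, exponentially slower than the minimax rate. Third, we show that no fixed number of extra components restores a polynomial rate. In particular, for every constant $K$, it is NP-hard to distinguish permutation rank two from permutation rank greater than $K$. All of the lower bounds concern the well-specified model and use only worst-case complexity assumptions.

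## 1 Introduction

A factor model for a partially observed matrix predicts the missing entries, and it also explains the matrix through a few latent features. As a running example, consider $n$ users and $n$ items, and let $M^*_{ij}\in[0,1]$ be the probability that user $i$ likes item $j$. Each pair $(i,j)$ is observed independently with probability $p$, in which case we see an independent rating $Y_{ij}\sim\mathrm{Bernoulli}(M^*_{ij})$. We measure error by
$$d(A,B):=\frac1{n^2}\|A-B\|_F^2 .$$

**Permutation rank:** Shah, Balakrishnan and Wainwright [SBW17] proposed that a feature should only rank the users and the items, without imposing a product form. Call a non-negative matrix a *component* if it is non-decreasing along rows and columns under some ordering of its rows and some ordering of its columns. Let $\mathbb S(K)$ denote the set of sums of $K$ components, each with entries in $[0,1]$. The matrices of *permutation rank* at most $\rho$ form the set
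$$\mathbb C_{\rm PR}(\rho):=\mathbb S(\rho)\cap[0,1]^{n\times n}.$$
We write $\delta_K(M):=\min_{M'\in\mathbb S(K)}d(M,M')$.

Shah et al. proved that the minimax risk over $\mathbb C_{\rm PR}(\rho)$ is $\rho/(np)$ up to logarithmic factors, the same as for non-negative rank $\rho$. They suspected that their least squares estimator is intractable, and showed that singular value thresholding (SVT) attains error $O(\rho/\sqrt{np})$. However, the output of SVT contains no components or orderings. They also showed that two natural algorithms for finding these fail.

**Fitting the model:** We study two tasks that any user of the model faces.

- An algorithm *fits rank $\rho$ with $K$ components to accuracy $\epsilon$* if its output $\widehat M$ always lies in $\mathbb S(K)$, and $\mathbb E\,d(\widehat M,M^*)\le\epsilon$ for every $M^*\in\mathbb C_{\rm PR}(\rho)$.
- An algorithm *selects between ranks $\rho<R$ at accuracy $\epsilon$* if, with probability at least $2/3$, it accepts when $M^*\in\mathbb C_{\rm PR}(\rho)$ and rejects when $M^*\in\mathbb C_{\rm PR}(R)$ and $\delta_\rho(M^*)\ge\epsilon$.

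The second task has a one-bit answer, so its difficulty does not depend on how an estimate is represented.

**Outline and main contributions:** In Section 2 we characterize the trade-off between time and accuracy for both tasks. For fixed $p$ and $\rho\ge2$, the results are as follows.

| Task | Time | Error |
|---|---|---|
| Estimation, minimax [SBW17] | unrestricted | $n^{-1+o(1)}$ |
| Estimation by SVT [SBW17] | polynomial | $O(n^{-1/2})$ |
| Optimal fit with $\rho$ components, or rank selection | $T$ | $(\log T)^{-1+o(1)}$ |
| Optimal fit with any fixed $K\ge\rho$ components | polynomial | $(\log n)^{-\Theta(1)}$ |

Section 3 states the underlying results on the complexity of the permutation rank. Section 4 contains the proofs, and Section 5 discusses what remains open.

## 2 Main results on fitting $M^*$

Throughout, the ranks $\rho$, $R$ and $K$ are fixed, and logarithms are in base two. The symbols $c,c'$ denote positive constants that may change from line to line. They may depend on the ranks unless they are called universal.

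### 2.1 An estimator with adjustable running time

Let $2\le s\le n$ be a power of two. Let $\mathcal T$ be the family of tables $F:[s]^2\to[0,1]$ of the form
$$F(a,b)=\max\{w_r : a_r\le a,\ b_r\le b\},\qquad \max\emptyset:=0,$$
given by a list of at most $8s\log s$ triples $(a_r,b_r,w_r)\in[s]^2\times\{0,\frac1s,\dots,1\}$. These tables are non-decreasing, and $\log|\mathcal T|\le cs\log^2s$.

Any tables $F_1,\dots,F_\rho\in\mathcal T$, row labels $x_i\in[s]^\rho$ and column labels $y_j\in[s]^\rho$ define a matrix in $\mathbb S(\rho)$ by
$$M_{ij}=\sum_{k=1}^\rho F_k(x_{ik},y_{jk}). \tag{1}$$
The estimator $\widehat M_s$ is computed as follows, where "best" refers to the sum of squared residuals over observed entries.

1. Form a set $J$ by keeping each column independently with probability $\theta:=\min\{1,s/(np)\}$. If $|J|>6s/p$, return zero.
2. For every choice of tables and of labels for the columns in $J$, give each row its best label on the columns in $J$. Then give each of the $n$ columns its best label on all rows.
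3. Return the best of the resulting matrices, together with its components.

**Theorem 1.** *The estimator $\widehat M_s\in\mathbb S(\rho)$ runs in time $2^{cs\log^2 s/p}\,n^{c}$. For every $M^*\in[0,1]^{n\times n}$, it satisfies*
$$\mathbb E\,d(\widehat M_s,M^*)\le c\Big\{\delta_\rho(M^*)+\frac{\log s}{s}+\frac{\log^2n}{np}\Big\}.$$

The proof is given in Section 4.1. At $s\asymp n$, the bound matches the minimax rate up to logarithmic factors.

**Selecting the rank:** Compute the estimator with $\rho$ components and with $R$ components, and accept if the two outputs are within $\epsilon/4$ in the loss $d$. Suppose that each has risk at most $\epsilon/96$ when its model is correct. By Markov's inequality, each then has loss at most $\epsilon/16$ with probability at least $5/6$. The triangle inequality for $\sqrt d$ shows that this rule selects between ranks $\rho$ and $R$ at accuracy $\epsilon$.

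### 2.2 A matching lower bound

We use the randomized exponential time hypothesis (ETH). By the sparsification lemma [IPZ01], it implies that no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas of size $\nu$ in time $2^{o(\nu)}$.

A *budget* is a non-decreasing integer function $\tau=\tau(n)\ge\log n$ with $\tau(n+1)\le2\tau(n)$. We assume that $\tau(n)$ and the rational number $p=p(n)$ are computable in time polynomial in $n$. An algorithm is required to succeed for all large $n$.

**Theorem 2.** *Assume ETH and fix $\rho\ge2$. There is a constant $c$ such that the following holds for every $p$ and every budget $\tau\le n/\log^cn$. No algorithm running in time $2^{O(\tau)}$ fits rank $\rho$ with $\rho$ components, or selects between ranks $\rho$ and $\rho+2$, at accuracy*
$$\epsilon=\frac1{\tau\log^c\tau}.$$

The proof is given in Section 4.2. It applies even to algorithms that are given $M^*$ without noise.

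**The optimal trade-off:** Fix $p$ and take $s\asymp\tau/\log^2\tau$ in Theorem 1. In time $2^{O(\tau)}$, accuracy $c\log^3\tau/\tau$ is attainable for both tasks, while accuracy $1/(\tau\log^c\tau)$ is not. For example, fitting the model as accurately as SVT estimates the matrix takes time $\exp(n^{1/2+o(1)})$. Reaching the minimax rate takes time $\exp(n^{1+o(1)})$.

**Specialization to polynomial time:** Here the answer is essentially independent of the sampling rate. For $p\ge\log^7(n^2)/n$, the SVT estimate clipped to $[0,1]$ has risk $O(1/\sqrt{np})$ over $\mathbb C_{\rm PR}(\rho)$ [SBW17, Theorem 2]. Call this estimate $Z$, so that $\delta_\rho(Z)\le d(Z,M^*)$. Apply Theorem 1 to a fully observed Bernoulli matrix simulated with mean $Z$. This gives a polynomial-time fit with risk $O((\log\log n)^3/\log n)$.

By Theorem 2, the optimal polynomial-time rate is therefore $(\log n)^{-1+o(1)}$, whether each user rates polylogarithmically many items or all of them.

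### 2.3 Fitting with extra components

A common remedy for a hard fitting problem is to allow more components than the truth has. The next result rules out this remedy already at rank two.

**Theorem 3.** *Fix any $K\ge2$, and let $p$ be arbitrary.*

*(a) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm fits rank two with $K$ components to accuracy $n^{-a}$, for any $a>0$.*

*(b) Assume ETH. There is a universal constant $c$ such that, for every budget $\tau\le n^{1/(c\log K)}$, no algorithm running in time $2^{O(\tau)}$ fits rank two with $K$ components to accuracy $\tau^{-c\log K}$.*

This result is also proved in Section 4.2.

**Mixtures of rankings:** The lower bounds for fitting rank two extend to mixtures of strongly stochastically transitive (SST) pairwise-comparison models [SBGW17]. Given $M=Q^1+Q^2$, treat its rows and columns as $2n$ players. In model $k$, let row $i$ beat column $j$ with probability $1-Q^k_{ij}/2$, and let all other contests be even. Both models are SST, and their equal mixture has off-diagonal block $1-M/4$.

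Conversely, if $B$ is this block in a mixture of $K$ SST models, then $4(1-B)$ is a sum of $K$ components. Truncating these components at one does not increase the distance to $M$. Thus a fit of the mixture yields a fit of $M$.

**Relation to past work:** At permutation rank one, the orderings can be estimated in polynomial time at polynomial rates. With full observations, the rates $n^{-3/4}$ [MPW20] and $n^{-5/6}$ [PCV24] are known up to logarithmic factors. Our results show that this line of work has no analogue at rank two.

Gaps between proper and improper learning go back to Pitt and Valiant [PV88]. Zhang, Wainwright and Jordan [ZWJ14] derived a gap for sparse linear regression from a worst-case assumption. Goel et al. [GKMR21] proved lower bounds that are exponential in the inverse accuracy for training ReLU networks. Our estimator combines exhaustive sampling [AKK99, GGR98] with a dyadic approximation of the kind used in entropy bounds for monotone functions [GW07].

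## 3 Complexity of the permutation rank

### 3.1 Deciding and approximating the rank

The lower bounds rest on two deterministic reductions. In both, $\nu$ is the size of a 3-CNF formula and is assumed to be large.

**Proposition 1.** *Fix $\rho\ge2$. A formula can be mapped in polynomial time to a matrix $M\in\mathbb C_{\rm PR}(\rho+2)$ of dimension $N\le\nu\log^c\nu$ with the following properties. If the formula is satisfiable, then $M\in\mathbb C_{\rm PR}(\rho)$. Otherwise, $\delta_\rho(M)\ge1/(\nu\log^c\nu)$.*

**Proposition 2.** *Fix $K\ge2$. A formula can be mapped in polynomial time to a matrix $M\in[0,1]^{N\times N}$, where $N\le\nu^{c\log K}$ for a universal $c$, with the following properties. If the formula is satisfiable, then $M\in\mathbb C_{\rm PR}(2)$. Otherwise, $\delta_K(M)\ge N^{-3}$.*

Given the orderings, membership in $\mathbb C_{\rm PR}(\rho)$ is a linear program. Hence membership is NP-complete for each $\rho\ge2$, and it is NP-hard to distinguish rank two from rank greater than any given constant.

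These facts separate the permutation rank from its two closest relatives. Non-negative rank at most $r$ is decidable in polynomial time for every fixed $r$ [AGKM12], although finding a best rank-two approximation of an arbitrary matrix is hard [Van26]. The Boolean analogue of the permutation rank is the number of chain graphs needed to cover a bipartite graph. It is tractable at two [MS94], NP-complete at three [Yan82], and hard to approximate on instances where it grows with the input [CLN13].

### 3.2 A multiscale construction

Both reductions use one construction. Partition the rows into a sequence of groups, called *sites*, and do the same for the columns. A *cell* is the product of a row site and a column site. Cells are partially ordered coordinatewise.

Some cells are declared *active*. Each active cell has a set of *holes*, which are entries in distinct rows and distinct columns. For any cell $e$, let $h(e)$ be the size of the longest chain of active cells that are all at most $e$, and let $L:=\max_e h(e)$. With $\lambda:=4K$, define for each entry $z$ of a cell $e$
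$$
M_z:=\begin{cases}
2\lambda^{h(e)}&\text{if $e$ is not active,}\\
\lambda^{h(e)}+\lambda^{h(e)-1}&\text{if $e$ is active and $z$ is not a hole,}\\
2\lambda^{h(e)-1}&\text{if $z$ is a hole.}
\end{cases}\tag{2}
$$
We fix a row ordering and a column ordering for each component. An entry lies *above* $z$ if it is at least $z$ in both orderings.

**Proposition 3.** *The matrix (2) has the following properties.*

*(a) Suppose that each site can be linearly ordered so that the holes of every active cell form an antichain. Then $M$ is a sum of two components.*

*(b) If every column site has at most $q$ columns, then $M$ is a sum of $2q$ components.*

*(c) Suppose that a sum of components $Q^1+\dots+Q^K$ is within $1$ of $M$ throughout an active cell, and let $z$ be an entry of that cell that is not a hole. Then for some $k$, no hole of the cell lies above $z$ in the orderings of $Q^k$.*

Rescaling $M$ to $[0,1]$ costs a factor $2\lambda^L$, so we need $L$ to be small. Call a bipartite graph with linearly ordered sides *$L$-monotone* if its edges are covered by $L$ increasing partial injections. Suppose that the active cells form such a graph. After the order of the column sites is reversed, each injection is an antichain, so chains of active cells have size at most $L$.

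## 4 Proofs

We use without comment that repeating, deleting, or adding zero rows and columns does not increase the number of components. In particular, any matrix can be padded to be square.

### 4.1 Proof of Theorem 1

The proof uses two lemmas. The second is a standard bound for least squares over a finite class.

**Lemma 1.** *For every component $Q\in[0,1]^{n\times n}$, there are a table $F\in\mathcal T$ and labels $x_i,y_j\in[s]$ such that the matrix $\widetilde Q_{ij}=F(x_i,y_j)$ satisfies $d(\widetilde Q,Q)\le128\log s/s$.*

**Lemma 2.** *Let each coordinate of $\mu\in[0,1]^I$ be observed independently with probability $p'$, as a Bernoulli variable. Write $\mathrm{RSS}(f)$ for the sum of squared residuals of $f$, and let $\mathcal F\subset[0,\rho]^I$ be finite. There is a random variable $W\ge0$ with $\mathbb EW\le c\log(2|\mathcal F|)$ such that, for all $f,g\in\mathcal F$,*
$$\mathrm{RSS}(f)\le\mathrm{RSS}(g)\quad\Longrightarrow\quad\|f-\mu\|^2\le3\|g-\mu\|^2+W/p'.$$

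Apply Lemma 1 to the components of a matrix attaining $\delta_\rho(M^*)$. This gives a matrix $\widetilde M$ of the form (1) with
$$d(\widetilde M,M^*)\le2\delta_\rho(M^*)+c\log s/s.$$
Consider the iteration of Step 2 that uses the tables of $\widetilde M$ and its column labels on $J$. Let $\overline M$ be the matrix with those tables, the row labels chosen in that iteration, and the column labels of $\widetilde M$ on all columns. We define $\overline M$ regardless of the size of $J$.

Within a fixed row, the entries are both observed and in $J$ independently with probability $\theta p$. Lemma 2, applied to the $s^\rho$ candidates for each row, gives
$$\mathbb E\,d(\overline M,M^*)\le3d(\widetilde M,M^*)+\frac{c\log s}{n\theta p},
\qquad\text{where}\quad \frac1{n\theta p}=\max\Big\{\frac1s,\frac1{np}\Big\}.$$

The algorithm next optimizes the column labels, so $\mathrm{RSS}(\widehat M_s)\le\mathrm{RSS}(\overline M)$ unless it stopped in Step 1. The class of all matrices (1) has log-cardinality at most $cn\log^2n$. Lemma 2 holds uniformly over this class, so it applies to the random pair $(\widehat M_s,\overline M)$ and yields
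$$\mathbb E\,d(\widehat M_s,M^*)\le3\,\mathbb E\,d(\overline M,M^*)+\frac{c\log^2n}{np}+\mathbb P(|J|>6s/p).$$
The last term is at most $2^{-6s}$ by the Chernoff bound, which proves the risk bound. There are $2^{O(s\log^2s)}s^{6\rho s/p}$ iterations, each taking polynomial time. It remains to prove the lemmas.

**Proof of Lemma 1.** Sort $Q$, and give the $i$th row and the $i$th column the label $\lceil si/n\rceil$. A dyadic square of $[s]^2$ at depth $j$ then contains at most $4n^2/4^j$ entries. Starting from the whole square, split a square of depth $j$ into four whenever the oscillation of $Q$ on it exceeds $2^j/s$. The process stops by depth $\log s$.

The squares of depth $j$ lie on fewer than $2^{j+1}$ diagonals. By monotonicity, their oscillations sum to at most one along each diagonal. Hence at most $2s$ squares are split at each depth, and there are at most $8s\log s$ leaves.

For each leaf, record its lowest corner and the minimum of $Q$ on it, rounded down to a multiple of $1/s$. Monotonicity gives $\widetilde Q\le Q$ for the resulting table. On a leaf of depth $j$ we also have $Q-\widetilde Q\le2^{j+1}/s$. Each leaf therefore contributes at most $16n^2/s^2$ to the squared error. ∎

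**Proof of Lemma 2.** Put $D_f:=p'\|f-\mu\|^2$. The difference $\mathrm{RSS}(f)-\mathrm{RSS}(\mu)$ is a sum of independent bounded variables, with mean $D_f$ and variance at most $cD_f$. Bernstein's inequality gives
$$\mathbb P\big(|\mathrm{RSS}(f)-\mathrm{RSS}(\mu)-D_f|>D_f/2+t\big)\le2e^{-c't}.$$
Let $W/4$ be the least $t\ge0$ for which this event fails for all $f\in\mathcal F$. A union bound controls $\mathbb EW$. If $\mathrm{RSS}(f)\le\mathrm{RSS}(g)$, then $D_f/2-W/4\le3D_g/2+W/4$, as claimed. ∎

### 4.2 Proofs of Theorems 2 and 3

Let $M$ be the $N\times N$ matrix from Proposition 1, with $K=\rho$, or from Proposition 2. Let $\eta$ be the stated lower bound on $\delta_K(M)$ for unsatisfiable formulas.

For $n\ge N$, form an $n\times n$ matrix $M^*$ by repeating each row and column at least $\lfloor n/N\rfloor$ times. Given $M'\in\mathbb S(K)$, choose one copy of each row and column uniformly at random. The resulting submatrix of $M'$ is a sum of $K$ components. Averaging over this choice gives
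$$\|M'-M^*\|_F^2\ge\lfloor n/N\rfloor^2N^2\delta_K(M),\qquad\text{so}\qquad\delta_K(M^*)\ge\delta_K(M)/4.$$

We know $M^*$, so we can simulate observations from it. Given a fitting algorithm with accuracy $\eta/12$, accept the formula if $d(\widehat M,M^*)<\eta/4$. A satisfiable formula is accepted with probability at least $2/3$ by Markov's inequality, and an unsatisfiable one is never accepted. In the setting of Proposition 1, a rank selector with accuracy $\eta/4$ decides the formula directly.

For Theorem 3(a), we may assume $a\le1$ and take $n=\lceil(12N^3)^{1/a}\rceil$.

For the other claims, let $n$ be the least integer with $\tau(n)\ge\nu/\log\nu$. Then $\tau(n)\le2\nu/\log\nu$ and $n\le2^{\tau(n)}$. If the constants in the theorems are large enough, their restrictions on $\tau$ give $n\ge N$, and their accuracies are at most $\eta/12$. The whole procedure takes time $2^{O(\nu/\log\nu)}$, contradicting ETH. ∎

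### 4.3 Proof of Proposition 1

A not-all-equal (NAE) clause requires that its three literals do not all have the same value. We start from the quasilinear PCP theorem [BS08, Din07], combined with the standard local reductions and expander replacement [PY91]. These give a polynomial-time map from formulas to NAE instances with $w\le\nu\log^c\nu$ literal occurrences, in which every variable occurs at most $b$ times. Satisfiable formulas give satisfiable instances. Otherwise, every assignment violates at least $\gamma w$ clauses. Here $b\ge2$ and $\gamma\in(0,1)$ are universal constants.

**Wiring.** Create layers of sites in the order
$$R_0,C_0,R_1,C_1,\dots,R_m,C_m,R_{m+1},\qquad m:=\lceil\log w\rceil,$$
where the $R_i$ consist of row sites and the $C_i$ of column sites. Layer $R_0$ has one site per variable, and $R_{m+1}$ has one site per clause. Every other layer has one site per occurrence. Each occurrence defines a path, or *wire*, from its variable through its own sites to its clause. The edges of the wires are the active cells.

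Order $C_0$ by variable. Obtain the order of each of the next $2m$ layers from the previous one by a stable sort on one bit of the clause index, least significant bit first. Then $C_m$ is ordered by clause.

Each sorting step is a union of two increasing injections. The edges between $R_0$ and $C_0$ form $b$ increasing injections, and those between $C_m$ and $R_{m+1}$ form three. Injections between $R_i$ and $C_i$ can be concatenated over $i$, as can those between $C_i$ and $R_{i+1}$. The graph is therefore $(b+3)$-monotone. Similar subdivisions appear in the theory of queue layouts [DW05].

**Holes.** Each column site has two columns $(j,j')$. Each clause site has three rows $r_1,r_2,r_3$, and every other row site has two rows $(r,r')$. We attach an ordered pair of rows $(r_e,r'_e)$ to each edge $e$:

- The three edges at a clause receive $(r_1,r_2)$, $(r_2,r_3)$ and $(r_3,r_1)$.
- The first edge of a negated occurrence receives $(r',r)$.
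- Every other edge receives $(r,r')$.

The holes of $e$ are $(r_e,j)$ and $(r'_e,j')$. They form an antichain exactly when
$$r_e<r'_e\iff j>j'. \tag{3}$$
Let $\mathbf 1\{r<r'\}$ encode the value of a variable. Along a wire, condition (3) carries the value of the literal to the clause. Three prescribed truth values for $r_1<r_2$, $r_2<r_3$ and $r_3<r_1$ come from a linear order if and only if they are not all equal. This encoding is in the spirit of [Opa79].

Let $M$ be the matrix (2) with $K=2$, padded to dimension $N_0\asymp w\log w$. Its entries are bounded by a constant. By Proposition 3(b), it is a sum of four components. If the formula is satisfiable, Proposition 3(a) shows that it is a sum of two.

**Soundness.** Suppose that $Q^1+Q^2$ is within $1$ of $M$ on the cell $e$. Apply Proposition 3(c) to the entries $(r_e,j')$ and $(r'_e,j)$. One component must have $r_e>r'_e$ and $j<j'$, and one must have $r_e<r'_e$ and $j>j'$. These are different components, so both components satisfy (3).

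Now read an assignment from the orderings of $Q^1$. Each violated clause has an edge on one of its own wires at which (3) fails. Hence, if the formula is unsatisfiable,
$$\text{every sum of two components differs from $M$ by more than $1$ in at least $\gamma w$ entries.}\tag{4}$$

**General rank.** Let $\Lambda:=2\rho\lambda^L$. Let $M^+$ be block diagonal, with first block $\rho M$ and with $\rho-2$ further $N_0\times N_0$ blocks whose entries all equal $\Lambda$. It is a sum of $\rho+2$ components, and of $\rho$ components if the formula is satisfiable.

Suppose that the formula is unsatisfiable and that $M'=Q^1+\dots+Q^\rho$ satisfies $\|M'-M^+\|_F^2<\gamma w$. Since $w\le N_0$, each further block has a row and a column along which every error is at most $1$. Let $z_i$ be their intersection in the $i$th such block. Since $\Lambda-1>\rho$, some component $Q^{k_i}$ exceeds $1$ at $z_i$.

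The rows of a component are comparable. So if a component exceeds $1$ at two opposite corners of a rectangle, it exceeds $1$ at one of the other two corners. Outside the $i$th block, $M'$ is at most $1$ along the row and column through $z_i$. It follows that $Q^{k_i}\le1$ on every other diagonal block. In particular, the indices $k_i$ are distinct.

The sum of the two remaining components, divided by $\rho$, is therefore within $1$ of $M$ wherever $M'$ is within $1$ of $\rho M$. By (4), $\|M'-M^+\|_F^2\ge\gamma w$, a contradiction. Thus $M^+/\Lambda$ satisfies $\delta_\rho\ge c'/(w\log^2w)$ and has all the required properties. ∎

### 4.4 Proof of Proposition 2

With extra components, different edges of a wire can be served by different components. We therefore need a constraint system that remains unsatisfiable when $K$ assignments share the work, and its graph must still be $L$-monotone for a very small $L$.

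A *label cover* instance is a bipartite multigraph with a finite alphabet $\Sigma$ and a map $\pi_e:\Sigma\to\Sigma$ for each edge. A labeling $a$ satisfies the edge $e=(u,v)$ if $\pi_e(a(u))=a(v)$.

**Lemma 3.** *Fix $K\ge2$. A formula can be mapped in polynomial time to a label cover instance with a constant alphabet and $\nu^{O(\log K)}$ vertices, whose graph is $(\log\log\nu)^{O(\log K)}$-monotone. If the formula is satisfiable, some labeling satisfies every edge. Otherwise, every labeling satisfies less than a $1/K$ fraction of the edges.*

We also use the lexicographic Ramsey theorem of Fishburn and Graham [FG93]. It states that for every finite $\Sigma$ and every $r$, there is a $q$ such that any linear order on $[q]^\Sigma$ is lexicographic on some product of $r$-element sets, after permuting the coordinates and reversing some of them. Ramsey arguments of this kind are familiar from ordering constraint problems [BK10].

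Applying the theorem $K$ times, fix $q$ so that any $K$ orders on $[q]^\Sigma$ are simultaneously lexicographic on a subgrid of side $2K+1$.

**Construction.** A *pattern* is a list of $K$ pairs $(x^k,y^k)\in[q]^\Sigma\times[q]^\Sigma$. It is *admissible* for a map $\pi$ if
$$(x^k_a-x^l_a)\,(y^k_{\pi(a)}-y^l_{\pi(a)})<0\qquad\text{for all }k\ne l\text{ and all }a\in\Sigma. \tag{5}$$
Let $P$ be the number of patterns, and let $\kappa$ be the number of $K$-tuples of linear orders on $[q]^\Sigma$. Fix a constant $m$ and a map $\psi$ from $[m]^2$ to patterns that takes every value on every set $I\times I'$ with $|I|,|I'|\ge m/\kappa$. Such a map exists for large $m$, since a random one fails with probability at most $4^mP(1-1/P)^{m^2/\kappa^2}$.

Take the instance from Lemma 3. Give each left vertex $m$ consecutive row sites and each right vertex $m$ consecutive column sites, every site being a copy of $[q]^\Sigma$. The cell formed by the $i$th site of $u$ and the $j$th site of $v$ is active if $\psi(i,j)$ is admissible for some edge between $u$ and $v$. Its holes are the pairs in $\psi(i,j)$. By (5), they lie in distinct rows and columns.

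Let $M$ be the matrix (2), padded to dimension $N$ with $\nu\le N\le\nu^{c\log K}$. Replacing vertices by sites multiplies the number of injections by at most $m^2$. Hence $L=o(\log\nu)$ and $\lambda^L=N^{o(1)}$.

**Completeness.** Given a labeling $a$ that satisfies all edges, order every site of each vertex $u$ by the coordinate $a(u)$, breaking ties arbitrarily. By (5), the holes of each active cell form an antichain. Proposition 3(a) shows that $M$ is a sum of two components.

**Soundness.** Suppose that the formula is unsatisfiable, but that $Q^1+\dots+Q^K$ is within $1$ of $M$ everywhere. The components induce a $K$-tuple of orders on each site. For each vertex $u$, retain a set of at least $m/\kappa$ sites with the same tuple.

Choose a subgrid on which these $K$ orders are lexicographic. Identify it with $\{-K,\dots,K\}^\Sigma$ by increasing maps in each coordinate, which does not affect (5). The $k$th order has a leading coordinate $a_k(u)$ and a sign $\sigma_k(u)$ such that
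$$\sigma_k(u)\,x_{a_k(u)}>0\quad\Longrightarrow\quad x\text{ comes after }0\text{ in the $k$th order}.\tag{6}$$

Each labeling $a_k$ satisfies less than a $1/K$ fraction of the edges. So some edge $(u,v)$, with map $\pi$, has $\pi(a_k(u))\ne a_k(v)$ for every $k$. We can therefore choose $y^k\in\{-k,k\}^\Sigma$ with
$$y^k_{a_k(v)}=k\,\sigma_k(v)\qquad\text{and}\qquad y^k_{\pi(a_k(u))}=-k\,\sigma_k(u).$$
Set $x^k_a:=-y^k_{\pi(a)}$. The product in (5) equals $-(y^k_{\pi(a)}-y^l_{\pi(a)})^2$, which is negative, so this pattern is admissible. By the choice of $\psi$, it is the set of holes of a cell formed by retained sites of $u$ and $v$.

The entry $(0,0)$ of that cell is not a hole. But by (6), for every $k$ the hole $(x^k,y^k)$ lies above it in the orderings of $Q^k$. This contradicts Proposition 3(c).

It follows that $M/(2\lambda^L)$ has $\delta_K\ge(2\lambda^LN)^{-2}\ge N^{-3}$, as required. It remains to prove Lemma 3.

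**Proof of Lemma 3.** Routing a PCP through a fixed network is a classical idea [PS94, DM11], but it loses a logarithmic factor in the gap. We recover this factor by running Dinur's gap amplification [Din07] within a class of highly structured graphs. Two rounds of routing and amplification will suffice.

A *constraint graph* is a multigraph with a binary constraint on each edge. Its *gap* is the least fraction of edges violated by a labeling. By [BS08, Din07], a formula can be mapped to a bounded-degree constraint graph over a fixed alphabet, with $\nu\log^{O(1)}\nu$ edges. Its gap is zero if the formula is satisfiable, and at least a universal constant otherwise. Every step below preserves gap zero, so we track only the unsatisfiable case.

Let $\Gamma$ be a group of permutations of a set $X$. A *$\Gamma$-lift* of a *base* multigraph $B$ has vertex set $V(B)\times X$. It replaces each oriented base edge $bb'$ by the edges $(b,x)\sim(b',g(x))$, $x\in X$, for some $g\in\Gamma$. The constraints on these edges are arbitrary. Write $\Gamma^{(S)}$ for the group of permutations of $\mathbb Z_S\times X$ of the form
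$$(s,x)\mapsto(s+r,\ g_s(x)),\qquad r\in\mathbb Z_S,\quad g_s\in\Gamma.$$

*Routing.* Suppose that we have constant gap on a $\Gamma$-lift of a bounded-degree base $B$ without isolated vertices. Let $S$ be the least power of two with $S\ge|V(B)|$, and view $V(B)$ as a subset of $\mathbb Z_S$. Partition the oriented edges of $B$ into $O(1)$ partial injections.

Route each injection along vertex-disjoint paths in its own Beneš network [Ben65]. This network has $\Theta(\log S)$ layers, each a copy of $\mathbb Z_S$. Every step adds $0$ or $\pm2^i$, where $i$ depends only on the layer. Take the product of each layer with $X$, and identify the first layers with the original variables. Put equality constraints along the paths.

Join each last layer back to the original variables by the map $(s,x)\mapsto(s,g_s(x))$. Here $g_s$ is the permutation of the base edge whose path ends at $s$, or the identity if there is none. These final edges carry the original constraints. All unused edges of the shifts and of the final maps carry trivial constraints.

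The result is a $\Gamma^{(S)}$-lift whose base has at least $\log S$ vertices and $O(\log S)$ edges. Each violated original edge forces a violation on its own path, so the gap is $\Omega(1/\log S)$.

*Expanders that are lifts.* Let $H$ be a regular bounded-degree expander on a set $V$ with $|V|\ge\log S$. Attach a constant number of loops to each vertex. Label the loops by elements of $\mathbb Z_S$ so that every non-trivial character has average at most $1/2$ in absolute value over the labels. Random labels work by Hoeffding's inequality [AR94], and the method of conditional expectations finds such labels in polynomial time. Lift the edges of $H$ by the identity and the loops by their shifts.

The Laplacian of this lift decomposes over the characters of $\mathbb Z_S$. For the trivial character it is the Laplacian of $H$. For any other character $\chi$, its quadratic form is
$$\sum_{uv\in H}|f(u)-f(v)|^2+\sum_{v}\omega_v|f(v)|^2,\qquad \omega_v:=\sum_{\text{loops $g$ at }v}|1-\chi(g)|^2 .$$
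The $\omega_v$ are bounded and have average at least one. Write $f=\bar f+f^\perp$, with $\bar f$ constant and $f^\perp$ of mean zero. The first sum is at least $c\|f^\perp\|^2$. The second is non-negative and at least $\frac12\|\bar f\|^2-c'\|f^\perp\|^2$. The form is therefore at least a constant times $\|f\|^2$, so the lift is an expander. This is an instance of the semidirect product construction of [ALW01].

Let $\Gamma_1$ be the group of translations of $\mathbb Z_{S_0}$, and let $\Gamma_2:=\Gamma_1^{(S_1)}$, where $S_1\ge\log S_0$. The construction gives a bounded-degree expander that is a $\Gamma_1$-lift over any base vertex set of size at least $\log S_0$. Applying it twice, first with $S_1$ and then with $S_0$, gives one that is a $\Gamma_2$-lift over any base vertex set of size at least $\log S_1$.

*Amplification.* One round of Dinur's amplification consists of four steps. We recall the guarantee that [Din07] proves for each, and check that each preserves $\Gamma$-lifts for $\Gamma\in\{\Gamma_1,\Gamma_2\}$.

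1. Replace each vertex by an expander on its half-edges, with equality constraints. This makes the graph regular of constant degree and loses a universal constant factor in the gap. Using the same expander at all vertices over a given base vertex preserves the lift.

2. Add loops and a bounded-degree expander on the whole vertex set, with trivial constraints. This loses a constant factor. We use the lifts constructed above.

3. Take the $t$th power. It has the same vertices, one edge per walk of length $t$, and a larger constant alphabet. A gap $\gamma$ becomes at least $\beta\sqrt t\min\{\gamma,1/t\}$, where $\beta>0$ does not depend on $t$. Walks in a lift are lifts of base walks, and $\Gamma$ is a group, so the result is a $\Gamma$-lift.

4. Reduce the alphabet with an assignment tester. Such a tester converts a Boolean circuit into a constraint graph over a fixed alphabet, whose vertices include the inputs of the circuit. Accepted inputs extend to satisfying labelings. An input at relative distance $\delta$ from all accepted inputs forces an $\Omega(\delta)$ fraction of violations.

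Step 4 must use the same gadget graph for every edge, which we arrange with a universal circuit as in [DR06]. The circuit reads three codewords of equal length, from codes of constant relative distance. They encode two labels and the truth table of a constraint, and the circuit checks that the labels satisfy the constraint.

Replace each vertex by the bits of a codeword and each edge by a copy of the tester for this circuit. The third codeword is fixed, so we substitute its bits into the constraints and keep its vertices as dummies. Decode each vertex to a nearest codeword. If the decoded labels violate an edge, then the input of its tester is at constant relative distance from every accepted input. The loss in the gap is thus a universal constant. All gadgets have the same graph, so the result is again a $\Gamma$-lift.

For a large constant $t$, one round doubles the gap until it reaches a universal constant. It multiplies the size of the base by at most a constant, and does not reduce the number of base vertices. After routing, $O(\log\log S)$ rounds therefore restore a constant gap with a base of size $(\log S)^{O(1)}$. A final application of Step 1 makes the degree bounded.

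*Assembly.* The initial constraint graph is a lift of itself by the trivial group. Routing and amplifying gives a $\Gamma_1$-lift with $S_0\le\nu\log^{O(1)}\nu$ and a base of size $(\log\nu)^{O(1)}$. Routing and amplifying again gives a $\Gamma_2$-lift with $\log S_0\le S_1\le(\log\nu)^{O(1)}$. It has constant gap and a base of size $(\log\log\nu)^{O(1)}$.

An element of $\Gamma_2$ has the form $(s,x)\mapsto(s+r,x+r_s)$. Split its domain into four parts according to which of the two additions wrap around. On each part, the map is increasing in the lexicographic order.

Now form the usual label cover instance, with the edges on the left and the vertices on the right. An edge is labeled by a pair that satisfies its constraint, and is joined to its two endpoints. We list labels with repetition to obtain a common alphabet. (If some constraint has no satisfying pair, we use a fixed unsatisfiable instance instead.) In the unsatisfiable case, the value is bounded away from one by a universal constant.

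Order both sides first by the base element and then lexicographically. Each base edge contributes at most five increasing injections, so the graph is $L_0$-monotone with $L_0=(\log\log\nu)^{O(1)}$.

Finally, take the $t$-fold parallel repetition. By Raz's theorem [Raz98], its value in the unsatisfiable case is at most $2^{-ct}$ for a universal $c$. This is below $1/K$ for some $t=O(\log K)$. A product of increasing partial injections is increasing in the lexicographic order, so the repeated graph is $L_0^t$-monotone. ∎

### 4.5 Proof of Proposition 3

**Part (a).** For $Q^1$, order the rows and columns first by site and then by the given order within each site. For $Q^2$, keep the order of the sites and reverse the order within each site.

On an inactive cell $e$, set both matrices equal to $\lambda^{h(e)}$. On an active cell $e$ with set of holes $Z$, let $D$ be the set of entries that are at most some hole in the given orders. Set $Q^1=\lambda^{h(e)}$ outside $D$, and set $Q^2=\lambda^{h(e)}$ on $D\setminus Z$. Give all their other entries in this cell the value $\lambda^{h(e)-1}$. Then $Q^1+Q^2=M$.

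The set $D$ is closed downward. So is $D\setminus Z$, because $Z$ is an antichain. Hence both matrices are non-decreasing within each cell, in their respective orderings.

Now let $e<e'$ be two cells. Both matrices are at most $\lambda^{h(e)}$ on $e$. If $e'$ is inactive, they equal $\lambda^{h(e')}\ge\lambda^{h(e)}$ on $e'$. If $e'$ is active, then $h(e')\ge h(e)+1$, so they are again at least $\lambda^{h(e)}$ on $e'$. Thus both are components.

**Part (b).** Split the columns into $q$ classes, each containing at most one column from every site. Within a class, each cell has at most one hole. The argument of part (a) then gives two components per class.

**Part (c).** Let $h\ge1$ be the height of the cell. Suppose that for every $k$, some hole $z_k$ lies above $z$ in the orderings of $Q^k$. Since components are non-negative,
$$\lambda^h\le M_z-1\le\sum_{k}Q^k_z\le\sum_kQ^k_{z_k}\le K(2\lambda^{h-1}+1)\le3K\lambda^{h-1}.$$
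This contradicts $\lambda=4K$. ∎

## 5 Discussion and future work

Shah et al. showed that passing from non-negative rank to permutation rank costs almost nothing statistically. Our results show that, once the orderings themselves are wanted, the computational cost is exponential in the inverse accuracy. From rank two onward, exhaustive search over a subsample is essentially optimal, and no fixed number of extra components gives a polynomial rate.

Several questions remain open. When $K>\rho$, we have shown that the polynomial-time rate lies between two powers of $1/\log n$, but we have not determined the exponent. A version of Lemma 3 of nearly linear size would be the natural route. Our reductions also do not address a number of components that grows with $n$, or components that may be negative. Finally, the hard instances have two features whose orderings agree at a coarse scale and are reversed at a fine scale. It would be useful to identify conditions on the orderings that exclude such instances and allow efficient fitting at polynomial rates.
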